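# Frugal or Adaptive: DP-MicroAdam with a Short Window Follows DP-SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

MicroAdam and its private version save memory by rebuilding Adam's moments from the last $m$ top-$k$ gradients. Their convergence proofs concern a variant with dense moments. We ask which optimizer the windowed algorithm actually is. When Gaussian noise dominates the gradient, we prove that all entries selected by top-$k$ with error feedback have asymptotically the same magnitude, even if the noise variances differ across the $d$ coordinates. If $mk$ is smaller than $d$ by more than a logarithmic factor, the algorithm then follows SGD run on the same batches and noise, with one explicit learning rate for all coordinates. The conditions on the window and on the gradient norm are sharp up to logarithms.

## 1 Introduction

Adam [1] assigns each coordinate its own learning rate and pays for this with two dense state vectors. MicroAdam [2] replaces them by a quantized error buffer and a short window of sparse gradients. Hudișteanu, Kalinin and Cyffers [3] combine it with the clipping and Gaussian noise of DP-SGD [4]. Their optimizer, DP-MicroAdam, performs about as well as DP-SGD and often better. They suggest that top-$k$ selection favors informative coordinates while noise cancels in the buffer, and they leave an explanation to future work.

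The window raises a more basic question. With 1% density and ten stored gradients, a coordinate that appears in the window will typically appear once. Adam's ratio $\hat m/\sqrt{\hat v}$ then keeps only the sign of that entry, while error feedback removes its whole magnitude from the buffer. *What does this combination compute, and is it still adaptive?*

We answer this question in the high-dimensional, noise-dominated regime. Our contributions are as follows.

(i) We prove that, after a burn-in, every selected entry has magnitude close to $\tau=\sqrt{\operatorname{tr}\Sigma/k}$, where $\Sigma$ is the diagonal noise covariance. The gradients may depend arbitrarily on the past.

(ii) We show that the short-window algorithm tracks SGD with learning rate $\eta\kappa/\tau$, where $\kappa$ is an explicit function of $m,\beta_1,\beta_2$. The approximation holds in Euclidean norm and along any fixed direction.

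(iii) We show that the restrictions on the window and on the gradient norm cannot be relaxed by more than logarithmic factors.

## 2 Background

### 2.1 Guarantees for MicroAdam

The theorems of [2, 3] bound the average gradient norm for an AMSGrad variant that keeps dense moving averages. They do not treat the window, which is the source of the memory savings. To our knowledge, ours are the first trajectory guarantees for the windowed algorithm.

### 2.2 Adaptive Optimizers under Privacy Noise

Tang, Shpilevskiy and Lécuyer [5] show that DP-Adam behaves like DP-SGD with momentum when isotropic noise makes $\hat v$ nearly constant. Compagnoni et al. [6] compare DP-SGD and DP-SignSGD through diffusion approximations. The effect studied here has a different cause. Our $\hat v$ vanishes on most coordinates, and the reduction to SGD persists for anisotropic noise, under which Adam does use different rates.

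### 2.3 Error Feedback and Resetting Particles

Analyses of error feedback use the fact that the transmitted values sum to the inputs minus the buffer [7, 8]. This identity no longer describes the updates once magnitudes are discarded. Strom [9] transmits signs with a prescribed threshold, and Sahu et al. [10] compare prescribed thresholds with top-$k$. In our setting, a constant threshold has to emerge from the dynamics.

The closest probabilistic model is Model B of Vilk, Assaf and Meerson [11], in which the farthest of many identical Brownian particles is reset to the origin. Using a hydrodynamic description and simulations, they find a triangular stationary profile whose radius corresponds to our $\tau$. We need a finite-size theorem that allows unequal variances and adaptive drift. Its proof uses the renewal structure of Brownian motion restarted at the origin, a process studied by Grigorescu and Kang [12].

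## 3 The DP-MicroAdam Algorithm

Let $T_k$ keep the $k$ entries of largest magnitude, with their signs. Starting from $x_0=0$, Algorithm 1 of [3] computes

$$a_t=Q(x_{t-1})+g_t+\xi_t,\qquad c_t=T_k(a_t),\qquad x_t=a_t-c_t,$$

$$\hat m_t=\frac{1-\beta_1}{1-\beta_1^t}\sum_{r=0}^{m-1}\beta_1^rc_{t-r},\qquad \hat v_t=\frac{1-\beta_2}{1-\beta_2^t}\sum_{r=0}^{m-1}\beta_2^rc_{t-r}^2,$$

$$\theta_t=\theta_{t-1}-\eta U_t,\qquad U_t=\frac{\hat m_t}{\epsilon_s+\sqrt{\hat v_t}}.$$

Here $\beta_1,\beta_2\in(0,1)$, $\epsilon_s>0$, and $c_u=0$ for $u\le0$. The map $Q$ rounds to $2^b$ equally spaced levels between the smallest and largest entries. We only use $\|Q(x)-x\|_\infty\le4\cdot2^{-b}\|x\|_\infty$, which holds for both nearest and randomized rounding.

In private training, $g_t$ is the average clipped gradient at $\theta_{t-1}$. The noise $\xi_t$ has standard deviation $\sigma C/B$ in each coordinate, for noise multiplier $\sigma$, clipping norm $C$ and batch size $B$. We allow unequal variances, as may arise with layer-wise clipping. We also allow $g_t$ to be any function of past noise and of randomness independent of the noise. In particular, clipping may be active at every step.

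## 4 Trajectory Guarantees for DP-MicroAdam

Fix $K\ge1$. Constants in $\lesssim$ and $O(\cdot)$ depend only on $K$. Let $\delta>0$ be an accuracy parameter, smaller than a suitable constant $\delta_0(K)$. For a horizon $T$, set $\ell=\log(dT)$ and $\alpha=\delta^6/\ell^3$.

**Assumption 1.** The following hold for some $G>0$ and positive integers $h,t_0$.

1. (Noise) The $\xi_t$ are independent $\mathcal N(0,\operatorname{diag}(s_i^2))$ vectors with $s/K\le s_i\le Ks$, where $s^2=\frac1d\sum_is_i^2$. We write $\tau=s\sqrt{d/k}$.
2. (Sparsity) $\min(k,d/k)\ge\alpha^{-2}$ and $h\le\delta^2d/(k\ell)$.
3. (Signal) $\|g_t\|\le G\le\alpha s\sqrt k$ and $\|g_t\|_\infty\le\delta\tau/h$ for all $t\le T$.
4. (Precision) $2^b\ge8\sqrt d\,\tau/(\delta G)$.
5. (Burn-in) $2\lceil\ell d/(\delta^3k)\rceil\le t_0\le T$ and $\max(\beta_1,\beta_2)^{t_0}\le\delta$.

For example, fix $B,C,\sigma,m,\beta_1,\beta_2$ and use batches of size $B$. Take $h=m$, $k=\lfloor\sqrt d\rfloor$, $b=\lceil\log_2d\rceil$ and $d\le T\le\operatorname{poly}(d)$. The assumption then holds for every model and dataset, with $G=C$ and $\delta\to0$ as $d\to\infty$. If the bounds on $g_t$ hold only on an event, the results apply on that event: replace $g_t$ by zero from the first violation onward.

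**Theorem 1 (Selected entries have a common magnitude).** Under Assumption 1, there is an event $\mathcal G$ of probability at least $1-1/(dT)$ with the following property. Whenever coordinate $i$ is selected at a time $t\in[t_0/2,T]$,

$$\big||c_{t,i}|-\tau\big|\lesssim\delta\tau,$$

and $i$ was not selected during the preceding $h$ steps.

Thus the magnitudes discarded by the normalization carry almost no information. To state the consequence, define

$$\kappa_r=\frac{(1-\beta_1)\beta_1^r}{\sqrt{(1-\beta_2)\beta_2^r}},\qquad\kappa=\sum_{r<m}\kappa_r,\qquad M=\sum_{r<m}\beta_2^r.$$

**Theorem 2 (Effective learning rates).** Suppose that Assumption 1 and one of the following cases hold.

**(a) Short window.** We have $m\le h$ and $\epsilon_s\le\delta\tau\sqrt{(1-\beta_2)\beta_2^m}$. For every $i$, set

$$\boxed{\ \gamma_i=\gamma:=\frac{\eta\kappa}{\tau}=\eta\kappa\sqrt{\frac{k}{\sum_js_j^2}}\ }$$

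**(b) Long window.** We have $M\ge\ell d/(\delta^2k)$, $\beta_1^h\le\delta$, $\|g_t\|_\infty\le\delta\tau k/d$ for all $t$, and $\epsilon_s\le\delta\tau\sqrt{1-\beta_2}$. Set

$$\gamma_i=\frac{\eta(1-\beta_1^m)}{s_i\sqrt{1-\beta_2^m}}.$$

Let $\Gamma=\operatorname{diag}(\gamma_i)$. For every $t\in[t_0,T]$ and every deterministic matrix $A$ with $\|A\|_{\rm op}\le1$,

$$\mathbb E\Big[\mathbf 1_{\mathcal G}\Big\|A\Big(\Gamma^{-1}(\theta_{t_0}-\theta_t)-\sum_{u=t_0+1}^t(g_u+\xi_u)\Big)\Big\|^2\Big]\lesssim\delta^2\big(ts^2\|A\|_F^2+t^2G^2\big).$$

The two terms in parentheses on the right are the squared scales of the accumulated noise and signal. The error is a fraction $O(\delta)$ of these scales. Taking $A$ to be a coordinate projection shows that in case (a), even a coordinate with atypical variance receives the common rate $\gamma$.

**Corollary 3 (Coupling with DP-SGD).** In case (a), suppose that $g_t=\nabla_t(\theta_{t-1})$, where each clipped minibatch gradient map $\nabla_t$ is $L$-Lipschitz. Run DP-SGD on the same batches and noise:

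$$\vartheta_{t_0}=\theta_{t_0},\qquad\vartheta_t=\vartheta_{t-1}-\gamma\big(\nabla_t(\vartheta_{t-1})+\xi_t\big).$$

Then, for $t_0\le t\le T$,

$$\mathbb E\big[\mathbf 1_{\mathcal G}\|\theta_t-\vartheta_t\|^2\big]\lesssim\delta^2\gamma^2(tds^2+t^2G^2)\,e^{2\gamma Lt}.$$

If each $\nabla_t$ is also the gradient of a convex function and $\gamma L\le1$, the exponential can be replaced by $1+\gamma Lt$.

**Sharpness of the window condition.** Case (a) permits windows that store up to $\delta^2d/\ell$ values. Case (b) is the easier complement. It recovers Adam's scaling $\gamma_i\propto1/s_i$ with order $\ell d/\delta^2$ stored values, provided $\beta_2$ is close enough to one. It also includes dense moments, $m=\infty$. Up to logarithms, coordinate-wise adaptivity therefore returns when the window becomes as large as the state it replaces.

**Sharpness of the signal condition.** For arbitrary inputs and $t>t_0$, keeping one term of the denominator at a time gives

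$$|U_{t,i}|\le(1-\delta)^{-1}\sum_{r<m}\kappa_r\mathbf 1\{c_{t-r,i}\ne0\}.$$

Each step thus has $\ell_1$ norm at most $\gamma\tau k/(1-\delta)$. A constant gradient with equal entries and norm $2s\sqrt k$ gives SGD a mean step of $\ell_1$ norm $2\gamma\tau k$, which the algorithm cannot follow.

## 5 Relation to the Reported Experiments

For isotropic privacy noise, our formula is

$$\gamma=\eta\kappa\sqrt{k/d}\;\frac{B}{\sigma C}.$$

The CIFAR-10 settings of [3], with MicroAdam's default $m=10$, give $\kappa\approx20.6$ and $\gamma\approx8.45/\sigma$. The DP-SGD baseline used learning rate $4$ at every noise level. The table combines these rates with the step counts and accuracies reported in [3]. We ran no new experiments.

| $\sigma$ | 3 | 4 | 5 | 6 | 8 |
|---|---|---|---|---|---|
| DP-MicroAdam, $\gamma T/10^3$ | 7.0 | 9.6 | 12.2 | 14.8 | 19.9 |
| Accuracy (%) | 65.3 | 70.7 | 71.4 | 70.1 | 69.4 |
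| DP-SGD, $4T/10^3$ | 9.9 | 18.2 | 28.9 | 42.0 | 75.2 |
| Accuracy (%) | 70.6 | 71.0 | 68.4 | 67.0 | 65.9 |

Both methods perform best over a similar range of total step size. This is only a consistency check. The practical parameters, including the four-bit buffer, lie outside Assumption 1, and the analogous rescaling does not explain the lower accuracy of DP-Adam.

## 6 Conclusion

In the regime studied here, DP-MicroAdam with a short window is DP-SGD with an automatically chosen learning rate. It passes signal and privacy noise to the parameters with the same gain, so top-$k$ selection provides no denoising to leading order. Our exponents are not optimized. Fixed sparsity ratios, four-bit buffers and strongly correlated noise remain open.

## References

[1] D. Kingma, J. Ba. Adam: A method for stochastic optimization. ICLR, 2015.

[2] I.-V. Modoranu et al. MicroAdam: Accurate adaptive optimization with low space overhead and provable convergence. NeurIPS, 2024.

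[3] M. Hudișteanu, N. P. Kalinin, E. Cyffers. DP-MicroAdam: Private and frugal algorithm for training and fine-tuning. arXiv:2511.20509.

[4] M. Abadi et al. Deep learning with differential privacy. CCS, 2016.

[5] Q. Tang, F. Shpilevskiy, M. Lécuyer. DP-AdamBC: Your DP-Adam is actually DP-SGD (unless you apply bias correction). AAAI, 2024.

[6] E. M. Compagnoni et al. Adaptive methods are preferable in high privacy settings: An SDE perspective. arXiv:2603.03226.

[7] S. Stich, J.-B. Cordonnier, M. Jaggi. Sparsified SGD with memory. NeurIPS, 2018.

[8] S. P. Karimireddy et al. Error feedback fixes SignSGD and other gradient compression schemes. ICML, 2019.

[9] N. Strom. Scalable distributed DNN training using commodity GPU cloud computing. Interspeech, 2015.

[10] A. N. Sahu et al. Rethinking gradient sparsification as total error minimization. NeurIPS, 2021.

[11] O. Vilk, M. Assaf, B. Meerson. Fluctuations and first-passage properties of systems of Brownian particles with reset. arXiv:2205.10273.

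[12] I. Grigorescu, M. Kang. Brownian motion on the figure eight. J. Theoret. Probab. 15, 2002.

[13] M. Kac. Toeplitz matrices, translation kernels and a related problem in probability theory. Duke Math. J. 21, 1954.

[14] D. Hsu, S. Kakade, T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. Electron. Commun. Probab. 17, 2012.

# Appendix

## A Proofs of the Trajectory Guarantees

### A.1 Detailed Setting

Dividing the inputs and $\epsilon_s$ by $\tau$ leaves $U_t$ unchanged, so we assume $\tau=1$. Set

$$\rho=k/d\le\alpha^2,\qquad\varepsilon=\alpha\ell=\delta^6/\ell^2.$$

Then $s^2=\rho$ and $\sum_is_i^2=k$.

Let $q_t=Q(x_{t-1})-x_{t-1}$. We study the process

$$a_t=x_{t-1}+\mu_t+\xi_t,\qquad c_t=T_k(a_t),\qquad x_t=a_t-c_t,\qquad t\le2T.$$

Here $\mu_t=g_t+q_t$ as long as $t\le T$ and $\|x_u\|_\infty\le2$ for all $u<t$. Afterwards we set $\mu_t=q_t=0$. On the event of Lemma 2 below, this process agrees with the algorithm through time $T$.

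Assumption 1 gives $\|q_t\|_\infty\le\delta G/\sqrt d\le\delta\alpha\rho$. Hence

$$\|q_t\|\le\delta G,\quad\|\mu_t\|\le2G,\quad\|\mu_t\|_1\le2\alpha k,\quad\|\mu_t\|_\infty\le\frac{2\delta}h,\quad\sum_i\frac{\mu_{t,i}^2}{s_i^2}\le4K^2\alpha^2k.\tag{1}$$

Write $\xi_{t,i}=s_i(W_i(t)-W_i(t-1))$ for a standard Brownian motion $W$ in $\mathbb R^d$. Let $\mathcal F_u$ contain its past and all randomness independent of it, including batches and rounding. Then $\mu_t$ is $\mathcal F_{t-1}$-measurable. By Girsanov's theorem,

$$\widetilde W_i(u)=W_i(u)+\int_0^u\frac{\mu_{\lceil v\rceil,i}}{s_i}\,dv$$

is a standard Brownian motion under an equivalent measure $\mathbb P_0$, and

$$\mathrm{KL}\big(\mathbb P|_{\mathcal F_t}\,\big\|\,\mathbb P_0|_{\mathcal F_t}\big)=\frac12\,\mathbb E\sum_{u\le t}\sum_i\frac{\mu_{u,i}^2}{s_i^2}\lesssim\frac{tG^2}\rho.\tag{2}$$

A *life* of coordinate $i$ starts at time $0$ or at a selection of $i$, and ends at its next selection. During a life, the coordinate starts at zero and follows the increments of $s_i\widetilde W_i$.

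### A.2 Auxiliary Lemmas

The first lemma constructs a potential that can only decrease when a coordinate is reset. Without drift, it implies that under any adaptive resetting rule, a life first exceeds $y$ at a specified step with probability at most $s_i^2/y^2$. These bounds sum to less than $k$ exactly when $y>\tau$.

**Lemma 1.** Fix $y>0$, a coordinate $i$ and an integer $t$. There is a function $\phi_i\ge0$, vanishing on $[t,\infty)$, with $\int_{\mathbb R}\phi_i=s_i^2/y^2$ and the following property.

Let $X$ be a Brownian motion with variance $s_i^2$ per unit time, started at zero at an integer time $j<t$. Let $\varsigma$ be the first real time with $|X|=y$. Let $\mathcal E$ be the event that $t$ is the first integer time with $|X|>y$. Then

$$Z(u)=\Pr(\mathcal E\mid\mathcal F_u)-\mathbb E\Big[\int_{u\wedge\varsigma}^{\varsigma}\phi_i\ \Big|\ \mathcal F_u\Big],\qquad j\le u\le t,$$

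satisfies, for an absolute constant $C_0$,

$$Z(j)=0,\qquad Z(t)=\mathbf 1_{\mathcal E},\qquad0\le Z(u)\le\frac{C_0}{1+t-u}.$$

*Proof.* **Construction.** For $u<t$, let $p(u)$ be the probability that, starting from $y$ at time $u$, the first later integer time with $|X|>y$ is $t$. Set $p=0$ on $[t,\infty)$. Invariance under integer time shifts gives $\sum_{n\in\mathbb Z}p(u+n)=1$, so $\int p=1$.

For a Laplace variable $\lambda>0$, put $\omega=\sqrt{2\lambda}/s_i$. For $|x|<y$, the function

$$\Big(\frac{\sinh(\omega|x|/2)}{\sinh(\omega y/2)}\Big)^2$$

is the Laplace transform of a nonnegative measure $\nu_x$. Indeed, the ratio inside the square is the transform of the time needed to reach $y/2$ from $|x|/2$, restricted to paths that avoid zero. We have $\nu_0=0$. As $x\to0$, the probability measures $(y/x)^2\nu_x$ converge to a probability measure $\nu$ with transform $(\omega y/2)^2/\sinh^2(\omega y/2)$. Define

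$$\phi_i(u)=\frac{s_i^2}{y^2}\int p(u+v)\,\nu(dv),\qquad\Phi(u)=\int_u^\infty\phi_i.$$

The stated properties of $\phi_i$ follow, as does $Z(t)=\mathbf 1_{\mathcal E}$.

**Nonnegativity.** For $u\ge\varsigma$, the value $Z(u)$ is a probability. For $u<\varsigma$, the strong Markov property gives $Z(u)=D(X_u,u)$, where

$$D(x,u)=\mathbb E_{x,u}[p(\varsigma)+\Phi(\varsigma)]-\Phi(u).$$

Take Laplace transforms in $t-u$. The identity $\cosh z-1=2\sinh^2(z/2)$ gives $\widehat\Phi=\widehat p/(\cosh\omega y-1)$. The exit time of $(-y,y)$ has transform $\cosh\omega x/\cosh\omega y$. Therefore

$$\widehat D=\frac{\cosh\omega x}{\cosh\omega y}(\widehat p+\widehat\Phi)-\widehat\Phi=\widehat p\,\frac{\cosh\omega x-1}{\cosh\omega y-1}=\widehat p\,\Big(\frac{\sinh(\omega|x|/2)}{\sinh(\omega y/2)}\Big)^2.$$

Thus $D(x,u)=\int p(u+v)\,\nu_x(dv)$. This holds for every $u$, because the exit time and $\nu_x$ have densities, which makes both sides continuous in $u$. In particular, $D\ge0$ and $D(0,\cdot)=0$.

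**Upper bound.** It suffices to bound $\Pr(\mathcal E\mid\mathcal F_u)$ when $n=t-u\ge2$. Let $r=\lfloor n/2\rfloor$ and $S_v=X_{t-r+v}-X_{t-r}$ for $v=0,\dots,r$. Given these increments, a first exit through the top at time $t$ requires $X_{t-r}$ to lie in an interval of length

$$\big(S_r-\max_{v<r}S_v\big)_+=\max_{v\le r}S_v-\max_{v<r}S_v.$$

Kac's identity [13] states that $\mathbb E\max_{0\le v\le r}S_v=\sum_{v=1}^r\mathbb E(S_v)_+/v$. The expected length is therefore $s_i/\sqrt{2\pi r}$. Given $\mathcal F_u$, the variable $X_{t-r}$ is independent of the increments and has density at most $1/(s_i\sqrt{\pi n})$. Adding the exit through the bottom gives $\Pr(\mathcal E\mid\mathcal F_u)\le2/(\pi\sqrt{2rn})$, as required. ∎

**Lemma 2.** With probability at least $1-1/(2dT)$, we have $\|x_t\|_\infty\le1+O(\varepsilon)\le2$ for all $t\le2T$.

*Proof.* Fix $y\in[1,2]$ and $t\le2T$. Let $N_t$ count the coordinates whose current life has $t$ as its first integer time with magnitude above $y$. If $t$ is the first time with $\|x_t\|_\infty>y$, then at least $k+1$ entries of $a_t$ exceed $y$ in magnitude, and all are counted by $N_t$. It therefore suffices to prove $N_t\le k$ for all $t$.

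Apply Lemma 1 under $\mathbb P_0$ to each life, continued as if it were never reset. Let $Z_i(u)$ be the process of the current life of coordinate $i$. Then $Z_i(0)=0$, and $Z_i$ jumps to zero at selections before $t$. We apply no reset at time $t$, so $\sum_iZ_i(t)=N_t$. Between selections, martingale representation gives

$$dZ_i=f_i\,du+z_i\,d\widetilde W_i,\qquad0\le f_i\le\phi_i,$$

for a predictable process $z_i$.

Put $w(u)=1+t-u$ and

$$\Psi(u)=\sum_i\big(Z_i-\alpha wZ_i^2\big).$$

We may assume $\alpha C_0\le1/2$. Each summand is then at least $Z_i/2$, so resets decrease $\Psi$. Also, $\sum_iZ_i^2\le2C_0\Psi/w$ and $0\le1-2\alpha wZ_i\le1$.

Let $\tilde z_i=(1-2\alpha wZ_i)z_i$. Under $\mathbb P$, Itô's formula and (1) yield

$$d\Psi\le\Big(\sum_i\phi_i+2K\alpha\sqrt k\,\|z\|-\alpha w\|z\|^2+\frac{2\alpha C_0}w\Psi\Big)du+\langle\tilde z,dW\rangle.$$

By Young's inequality,

$$2K\alpha\sqrt k\,\|z\|\le\frac{\alpha w}2\|z\|^2+\frac{2K^2\alpha k}w.$$

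Multiply by the integrating factor $\chi(u)=(w(u)/w(0))^{2\alpha C_0}\le1$, and let $\mathcal M=\int\chi\langle\tilde z,dW\rangle$. Since $\langle\mathcal M\rangle_t\le\int_0^t\chi w\|z\|^2du$, we obtain

$$\chi(t)(1-\alpha)N_t\le\frac k{y^2}+2K^2\alpha k\log(1+t)+\mathcal M_t-\frac\alpha2\langle\mathcal M\rangle_t.$$

The process $\exp(\alpha\mathcal M-\alpha^2\langle\mathcal M\rangle/2)$ is a supermartingale. Except with probability $e^{-4\ell}$, the last two terms therefore total at most $4\ell/\alpha\le4\varepsilon k$. As $\chi(t)\ge1-O(\varepsilon)$, this gives

$$N_t\le k(y^{-2}+C_1\varepsilon),$$

with $C_1$ independent of $y$. Choose $y=1+2C_1\varepsilon\le2$. Then $y^{-2}\le1-C_1\varepsilon$, so $N_t\le k$. A union bound over $t$ finishes the proof. ∎

**Lemma 3.** There is an event $\mathcal G$ of probability at least $1-1/(dT)$ on which the conclusion of Lemma 2 holds, together with the following estimates for all $t\le2T$ and all $i$.

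First, for every integer interval $J\subseteq[1,2T]$,

$$\Big|\sum_{u\in J}\xi_{u,i}\Big|\lesssim\sqrt{\rho\ell|J|}.\tag{3}$$

Second, for each of the families $\psi_i(x)=x^2$ and $\psi_i(x)=\rho s_i^{-2}(x^4-x^2)$,

$$\sum_i\Big[\psi_i(x_{t,i})+\psi_i(c_{t,i})-\psi_i(x_{t-1,i})-\frac{s_i^2}2\psi_i''(x_{t-1,i})\Big]=O(\varepsilon k).\tag{4}$$

Third, for each of the weight sequences $w_r=1$ and $w_r=\beta_2^r\mathbf 1\{r<m\}$, with $M_t=\sum_{r<t}w_r$,

$$\sum_{r<t}w_rc_{t-r,i}^2=s_i^2M_t+O\Big(1+\sqrt{\rho\ell M_t}+\sum_{r<t}w_r|\mu_{t-r,i}|\Big).\tag{5}$$

*Proof.* We choose constants so that each concentration estimate fails with probability at most $(dT)^{-6}$, and take a union bound.

Estimate (3) is a Gaussian tail bound. Together with Lemma 2 and (1), it gives $\|a_t\|_\infty\le3$.

For (4), modify the $\psi_i$ outside $[-3,3]$ so that their first three derivatives are $O(1)$. Since $x_t$ and $c_t$ have disjoint supports, $\psi_i(x_{t,i})+\psi_i(c_{t,i})=\psi_i(a_{t,i})$. By Taylor's theorem, the left side of (4) has conditional mean $O(\|\mu_t\|_1+d\rho^{3/2})=O(\alpha k)$ given $\mathcal F_{t-1}$. It is an $O(\sqrt k)$-Lipschitz function of the standardized noise at step $t$. Gaussian concentration bounds its deviation by $O(\sqrt{k\ell})=O(\varepsilon k)$.

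For (5), use

$$c_{u,i}^2=s_i^2+(x_{u-1,i}^2-x_{u,i}^2)+2x_{u-1,i}\xi_{u,i}+(\xi_{u,i}^2-s_i^2)+O(|\mu_{u,i}|).$$

The weights are monotone and lie in $[0,1]$, so summation by parts bounds the contribution of the second term by $O(1)$. After truncating $x_{u-1,i}$ to $[-2,2]$, the third term is a conditionally Gaussian martingale difference of variance $O(\rho)$. It contributes $O(\sqrt{\rho\ell M_t})$. Bernstein's inequality bounds the contribution of the fourth term by $O(\rho\sqrt{\ell M_t}+\rho\ell)$, and $\rho\ell\le1$. ∎

The last lemma shows that small errors in the magnitudes largely cancel over time.

**Lemma 4.** Fix $t\le T$ and a constant $V>0$. Let

$$Y_i=\sum_{v\le t}\lambda_{v,i}c_{v,i}+\lambda_i'x_{t,i},$$

where the coefficients are functions of the magnitudes $(|a_{u,j}|)_{u\le t,\,j\le d}$. Suppose that $\sum_v\lambda_{v,i}^2c_{v,i}^2+(\lambda_i'x_{t,i})^2\le V$ always holds for every $i$. Then, for $\|A\|_{\rm op}\le1$,

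$$\mathbb E\|AY\|^2\lesssim V\big(\|A\|_F^2+tG^2/\rho\big).$$

*Proof.* Under $\mathbb P_0$, the inputs $\mu_{u,i}+\xi_{u,i}$ are independent centered Gaussians. Negate the inputs of one life, up to time $t$. This preserves all magnitudes, and hence all selections. On each set of inputs with a fixed selection pattern, the operation is a coordinate reflection mapping that set onto itself. It therefore preserves the law of the inputs.

Among the nonzero $c_{v,i}$ and $x_{t,i}$, the operation changes exactly one sign. Conditionally on the magnitudes, these signs are thus independent and uniform under $\mathbb P_0$. It follows that $\mathbb E_0e^{\langle\zeta,Y\rangle}\le e^{V\|\zeta\|^2/2}$ for every $\zeta$.

As in [14], introduce an independent standard Gaussian vector $\zeta$. Then

$$\mathbb E_0e^{\|AY\|^2/(4V)}=\mathbb E_\zeta\mathbb E_0e^{\langle\zeta,AY\rangle/\sqrt{2V}}\le\mathbb E_\zeta e^{\|A^\top\zeta\|^2/4}=\det(I-AA^\top/2)^{-1/2}\le e^{\|A\|_F^2/2}.$$

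Apply the entropy inequality $\mathbb EF\le\mathrm{KL}+\log\mathbb E_0e^F$ to $F=\|AY\|^2/(4V)$ and use (2). ∎

### A.3 Proof of Theorem 1

We work on $\mathcal G$ and write $I_t$ for the selected set.

**Upper bound.** Lemma 2 and (3) give

$$(|c_{t,i}|-1)_+\lesssim\varepsilon+|\mu_{t,i}|\lesssim\delta.$$

Summing the first inequality over $I_t$ and using (1) also gives $\sum_{i\in I_t}(c_{t,i}^2-1)_+\lesssim\varepsilon k$.

**The buffer has nearly constant energy.** Define

$$E_t=\frac{\|x_t\|^2}d,\qquad F_t=\frac1d\sum_i\frac\rho{s_i^2}(x_{t,i}^4-x_{t,i}^2),\qquad\Delta_t=\frac1k\sum_{i\in I_t}|1-c_{t,i}^2|.$$

Both $E_t$ and $F_t$ are $O(1)$. The two instances of (4), with the preceding bound, yield

$$E_t-E_{t-1}=\rho\big(\Delta_t+O(\varepsilon)\big),\tag{6}$$

$$F_t-F_{t-1}=\rho\big(6E_{t-1}-1+O(\Delta_t+\varepsilon)\big).\tag{7}$$

Let $n_0=\lceil1/(\rho\sqrt\varepsilon)\rceil\le t_0/2$, and let $J\subseteq[1,2T]$ consist of $n_0$ consecutive times. Summing (6) gives $\rho\sum_{u\in J}\Delta_u\lesssim1$. Summing (7) then gives

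$$\frac1{n_0}\sum_{u\in J}E_{u-1}=\frac16+O(\sqrt\varepsilon).$$

By (6), $E$ decreases by at most $O(\sqrt\varepsilon)$ within any $n_0$ steps. Comparing $E_t$ with the averages just before and just after $t$, we obtain

$$E_t=\frac16+O(\sqrt\varepsilon),\qquad n_0\le t\le2T-n_0.\tag{8}$$

**Lower bound.** Fix $t\in[n_0,T]$ and let $n=\lceil\delta^2/(\rho\ell)\rceil\le n_0$. Equations (6) and (8) give

$$\frac1n\sum_{u=t+1}^{t+n}\Delta_u\lesssim\frac{\sqrt\varepsilon}{\rho n}+\varepsilon\lesssim\delta.$$

Since $1-|c|\le|1-c^2|$, the $nk$ entries selected in $(t,t+n]$ have average magnitude at least $1-O(\delta)$.

Each of these entries equals either $x_{t,i}$ or zero, plus the inputs of its coordinate over a subinterval of $(t,t+n]$. For a given coordinate, these subintervals are disjoint. By (1) and (3), the average magnitude is therefore at most

$$\|x_t\|_\infty+O(\sqrt{\rho\ell n})+\frac1{nk}\sum_{u=t+1}^{t+n}\|\mu_u\|_1\le\|x_t\|_\infty+O(\delta).$$

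Thus $\|x_t\|_\infty\ge1-O(\delta)$. Every entry selected at time $t$ has magnitude at least $\|x_t\|_\infty$, which proves the lower bound.

**Spacing.** By (1) and (3), a life of length at most $h$ ends with magnitude at most $2\delta+O(\sqrt{\rho\ell h})=O(\delta)$. It therefore cannot end in $[n_0,T]$. ∎

### A.4 Proof of Theorem 2

**Linearizing the update.** We claim that on $\mathcal G$, for $t_0<u\le T$,

$$\frac{\eta U_{u,i}}{\gamma_i}=\sum_{r<m}\pi_r\,(1+O(\delta))\,c_{u-r,i},\tag{9}$$

where $\pi$ is a probability vector with $\sum_{r\ge h}\pi_r\le\delta$.

In case (a), we have $m\le h\le t_0/2$. By Theorem 1, the window contains at most one nonzero entry of coordinate $i$, and that entry has magnitude $1+O(\delta)$. If its lag is $r$, the assumptions on $\epsilon_s$ and $t_0$ give

$$U_{u,i}=\kappa_r(1+O(\delta))\operatorname{sign}(c_{u-r,i})=\kappa_r(1+O(\delta))\,c_{u-r,i}.$$

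This proves (9) with $\pi_r=\kappa_r/\kappa$.

In case (b), we have $\|\mu_v\|_\infty\le2\delta\rho$ for all $v$. For the geometric weights, $(1-\delta)M\le M_u\le M$. Since $\rho M\ge\ell/\delta^2$, equation (5) gives

$$\hat v_{u,i}=(1+O(\delta))(1-\beta_2^m)s_i^2.$$

In particular, $\epsilon_s\lesssim\delta\sqrt{\hat v_{u,i}}$. This proves (9) with $\pi_r=(1-\beta_1)\beta_1^r/(1-\beta_1^m)$, whose tail from $h$ onward is at most $\beta_1^h\le\delta$.

**Decomposing the error.** Define

$$Y=\sum_{u=t_0+1}^t(\eta\Gamma^{-1}U_u-c_u)-x_t.$$

On $\mathcal G$, telescoping the buffer recursion gives

$$\Gamma^{-1}(\theta_{t_0}-\theta_t)-\sum_{u=t_0+1}^t(g_u+\xi_u)=Y+x_{t_0}+\sum_{u=t_0+1}^tq_u.\tag{10}$$

The last sum has norm at most $\delta tG$.

The denominator of $U_u$ depends only on magnitudes. Hence, on the whole probability space,

$$Y_i=\sum_{v\le t}\lambda_{v,i}c_{v,i}-x_{t,i},$$

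with coefficients that depend only on magnitudes up to time $t$. On $\mathcal G$, equation (9) shows that whenever $c_{v,i}\ne0$,

$$\lambda_{v,i}=\sum_{r<m:\ t_0<v+r\le t}\pi_r(1+O(\delta))-\mathbf 1\{v>t_0\}.$$

This is always $O(1)$. It is $O(\delta)$ unless $v$ lies in $(t_0-h,t_0]$ or $(t-h,t]$, and each of these intervals contains at most one selection of $i$.

**Coordinates with small accumulated drift.** Set

$$V_i=x_{t,i}^2+\sum_{v\le t}\lambda_{v,i}^2c_{v,i}^2,\qquad H_i=\sum_{v\le t}|\mu_{v,i}|.$$

Since $\rho t\ge\ell/\delta^3$, equation (5) gives $\sum_{v\le t}c_{v,i}^2\lesssim\rho t+H_i$ on $\mathcal G$. Consequently,

$$V_i\lesssim1+\delta^2(\rho t+H_i).$$

Choose $V=C_2\delta^2\rho t\ge4$, with $C_2$ large enough that $H_i\le\rho t$ implies $V_i\le V$ on $\mathcal G$. The vector $Y_i'=Y_i\mathbf 1\{V_i\le V\}$ satisfies the hypotheses of Lemma 4, so

$$\mathbb E\|AY'\|^2\lesssim\delta^2\big(\rho t\|A\|_F^2+t^2G^2\big).\tag{11}$$

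Lemma 4 at time $t_0$ gives the same bound for the vector with entries $x_{t_0,i}\mathbf 1\{|x_{t_0,i}|\le2\}$, which equals $x_{t_0}$ on $\mathcal G$.

**Remaining coordinates.** On $\mathcal G$, the vector $Y-Y'$ is supported on coordinates with $H_i>\rho t$. There are none in case (b). In case (a), every selected entry with a nonzero coefficient occurs after time $t_0-m$, so it has magnitude at least $1/2$. For such a coordinate,

$$|Y_i|\lesssim1+\delta\sum_{v\le t}c_{v,i}^2\lesssim\delta H_i.$$

Minkowski's inequality now gives

$$\|Y-Y'\|\lesssim\delta\Big(\sum_iH_i^2\Big)^{1/2}\le\delta\sum_{v\le t}\|\mu_v\|\lesssim\delta tG.$$

Combining this with (10), (11) and $\rho=s^2$ proves the theorem. ∎

### A.5 Proof of Corollary 3

Set

$$e_t=\theta_t-\theta_{t_0}+\gamma\sum_{u=t_0+1}^t(g_u+\xi_u),\qquad D_t=\theta_t-\vartheta_t,\qquad\Lambda_t=\nabla_t(\theta_{t-1})-\nabla_t(\vartheta_{t-1}).$$

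Then $D_t=e_t-\gamma\sum_{u=t_0+1}^t\Lambda_u$ and $\|\Lambda_u\|\le L\|D_{u-1}\|$. In the seminorm $\|X\|_*=(\mathbb E[\mathbf 1_{\mathcal G}\|X\|^2])^{1/2}$, the discrete Grönwall inequality gives

$$\|D_t\|_*\le e^{\gamma Lt}\max_{t_0\le u\le t}\|e_u\|_*.$$

Theorem 2 with $A=I$ proves the first claim.

In the convex case, cocoercivity gives $\langle D_{t-1},\Lambda_t\rangle\ge\|\Lambda_t\|^2/L$. Let $\widetilde D_t=D_t-e_t$, so that $\widetilde D_t=\widetilde D_{t-1}-\gamma\Lambda_t$. For $\gamma L\le1$,

$$\|\widetilde D_t\|^2\le\|\widetilde D_{t-1}\|^2-\frac\gamma L\|\Lambda_t\|^2+2\gamma\|e_{t-1}\|\|\Lambda_t\|\le\|\widetilde D_{t-1}\|^2+\gamma L\|e_{t-1}\|^2.$$

Summing from $\widetilde D_{t_0}=0$ and applying Theorem 2 proves the second claim. ∎
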